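# Optimistic Prior Rejection in Noisy Matérn Bayesian Optimization: A Sharp Asymptotic Threshold for Reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

DynaBO (Fehring et al., 2025) lets users add priors to a running Bayesian optimization and screens them with a safeguard. The safeguard averages an optimistic score, the posterior mean plus $\kappa$ standard deviations, over the prior and over the incumbent's neighborhood, and compares the two. We determine for which $\kappa$ it can have an asymptotic detection guarantee. We assume an objective drawn from a known Matérn process on a cube, Gaussian noise, priors with bounded density and a fixed decay parameter, and users who know the objective to finite precision.

Under expected improvement over the largest posterior mean, we prove that $\sqrt{\log t}$ times the posterior standard deviation converges almost surely in $L^1$ to the optimality gap, for every smoothness and dimension. Hence the safeguard eventually ranks priors of distinct quality correctly if $\kappa_t^2$ stays a constant factor below $\log t$, and backwards if it stays a constant factor above. For the standard schedule $\kappa_t^2\sim4\log t$, its statistic approaches the negative of the prior's true advantage. Under UCB with a slowly growing multiplier, the critical value of $\kappa_t$ is that multiplier. A safeguard that reuses it eventually accepts every prior at any fixed negative threshold. We also give a lower bound, valid for every optimizer, on the evaluations needed to reject a prior that is uniform on a cube.

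## 1 Introduction

Users of Bayesian optimization (BO) often have beliefs about where good hyperparameters lie. πBO (Hvarfner et al., 2022) accepts one such prior at initialization. DynaBO (Fehring et al., 2025) accepts priors throughout the run, and adds a safeguard that uses the surrogate to reject misleading ones. Its authors recommend an optimistic confidence bound as the safeguard's score, so that unexplored regions get credit for their potential.

The guarantees of DynaBO concern the optimizer and say nothing about whether the safeguard decides correctly. One would hope to add that it does so once the surrogate is accurate. We show that this fails for standard confidence schedules, and we locate the boundary exactly.

The obstruction is that the optimizer chooses the surrogate's data. The worse a region is, the less often it is evaluated, and the larger its optimistic bonus remains. We prove that the bonus becomes proportional to the optimality gap. A large enough multiplier therefore cancels the information in the posterior mean, and a larger one inverts it.

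**Contributions.** We consider noisy, correctly specified Matérn models, priors of bounded density with fixed decay, and users with finite-precision knowledge (A1–A3 below).

(i) We identify the limit of the posterior standard deviation under expected improvement (EI) with the posterior-mean incumbent, and under UCB with a slowly growing multiplier.

(ii) We derive a sharp threshold at which the safeguard changes from correct to reversed. Under EI it is $\kappa_t=\sqrt{\log t}$, whatever the smoothness, dimension and noise level.

(iii) We prove an optimizer-independent lower bound on the evaluations needed to reject a uniform prior on a cube at large $\kappa$.

## 2 Hyperparameter Optimization

We maximize an objective $f$ on $\Lambda=[0,1]^d$, so losses enter with the opposite sign. Write $f^*=\max f$, and call $\Delta=f^*-f$ the *gap*. Step $t$ evaluates a configuration $\lambda_t$ and observes $f(\lambda_t)$ plus independent $\mathcal N(0,s^2)$ noise, with $s>0$.

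**Bayesian Optimization.** The surrogate is a centered Gaussian process with a Matérn kernel $k$ of smoothness $\nu>0$ and $k(0)=1$. Its spectral density is $\hat k(\omega)=c_0(c_1+|\omega|^2)^{-p/2}$, where $k(x)=\int e^{2\pi i\omega\cdot x}\hat k(\omega)\,d\omega$. We use the constants

$$p=2\nu+d,\qquad \theta=\frac{2\nu}{p},\qquad A=\int_{\mathbb R^d}\frac{d\omega}{|\omega|^p/c_0+s^{-2}}.$$

Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation after $t$ observations. We consider two acquisition functions:

$$\text{UCB: }\ \alpha_t=K+\mu_{t-1}+b_t\sigma_{t-1},\qquad\quad \text{EI: }\ \alpha_t=\Psi(g_t,\sigma_{t-1}).$$

Here $K$ is a constant shift, and $\Psi(g,\sigma)=\mathbb E(\sigma\zeta-g)_+$ for a standard normal $\zeta$. The estimated gap is $g_t=\max_\Lambda\mu_{t-1}-\mu_{t-1}$, which uses the incumbent value of Wang and de Freitas (2014).

A *cube* is a subset of $\Lambda$ lying between an open axis-parallel cube and its closure. We write $N_t(Q)$ for the number of the first $t$ evaluations that fall in $Q$.

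## 3 Related Work

Three lines of work are relevant.

**Misleading User Priors.** Hvarfner et al. (2022) and Fehring et al. (2025) study convergence under decaying priors. Giroux et al. (2026) show that trust which does not decay can cause linear regret. Seng et al. (2026) report a detector that is empirically more accurate than DynaBO's safeguard. We know of no earlier theorem on the decisions of that safeguard.

**Allocation of Evaluations.** For finitely many independent arms, Ryzhov (2016) showed that EI samples suboptimal arms in proportion to their inverse squared gaps. Kalvit and Zeevi (2021) study the sampling rates of UCB. These are the closest precedents for Theorem 5.1. On a continuum, evaluations also reduce the variance at neighboring points, so the arms cannot be treated one at a time. In that setting, Cai et al. (2021) bound the number of bad evaluations of GP-UCB from above. Such bounds do not give the lower bound on the remaining uncertainty that we need.

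**Posterior Variance and Information Gain.** Wynn (1970) showed that greedy variance sampling converges to an optimal design in finite dimension. Our two local estimates are in the tradition of the learning-curve bounds of Opper and Vivarelli (1999) and the spectral bounds of Seeger et al. (2008). Janz et al. (2026) determine the order of the Matérn information gain. We prove both estimates directly, because our argument needs their constants to agree. We also borrow martingale consistency from Bect et al. (2019), and the idea of counting on small near-optimal sets from Grill et al. (2018) and Iwazaki (2025).

## 4 Dynamic Priors and Their Safeguard

### 4.1 Prior-Weighted Acquisition Function

Suppose priors $\pi^{(1)},\dots,\pi^{(M_t)}$ were accepted at distinct times $t^{(m)}<t$. After a finite initial design, DynaBO chooses

$$\lambda_t\in\arg\max_\Lambda\ \alpha_tW_t,\qquad W_t=\frac1{M_t}\sum_{m=1}^{M_t}\big(\pi^{(m)}\big)^{\beta/(t-t^{(m)})}.$$

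Dividing by $M_t$ does not change the maximizer. We set $W_t=1$ if $M_t=0$.

### 4.2 The Rejection Test

Let $\pi$ now denote the sampling density of an offered prior. Let $\rho$ be a reference density, which in DynaBO is a normal distribution of the same width around the incumbent. The safeguard accepts the prior exactly when

$$S_t^\kappa(\pi,\rho):=\int_\Lambda(\mu_t+\kappa\sigma_t)(\pi-\rho)\ \ge\ \tau .$$

This is the lower-confidence-bound test of Fehring et al., written for maximization. They use $\tau=-0.15$. An oracle that knew $f$ would use the *true advantage*

$$\Gamma(\pi,\rho):=\int_\Lambda f\,(\pi-\rho).$$

Let $\mathcal D_D$ be the set of probability densities on $\Lambda$ bounded by $D$. For suitable $D$, it contains all truncated normals that are centered in $\Lambda$ and have widths bounded below.

## 5 Theoretical Analysis

We use three assumptions. All proofs are in Appendix A.

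**A1 - Objective.** The objective is drawn from the surrogate's Matérn process, and the noise variance $s^2>0$ is known.

**A2 - User.** The accepted priors are continuous with values in $[\pi_{\min},1]$, where $\pi_{\min}>0$ and $\beta$ are fixed. There may be infinitely many. All choices, including acceptance decisions and tie-breaking, are measurable functions of past observations, independent randomness, and a variable $Z$ with countably many values. The variable $Z$ may depend on $f$ arbitrarily. For example, it may describe $f$ to any finite precision.

**A3 - Acquisition.** The optimizer uses EI or UCB. For UCB, $b_t$ is nondecreasing and unbounded, $b_t^2=o(t^\theta)$, and $b_t/t$ is eventually nonincreasing. Logarithmic schedules for $b_t^2$ qualify.

Define the *exploration level*

$$z_t=\sqrt{\log t}\ \text{ for EI},\qquad z_t=b_t\ \text{ for UCB}.$$

### 5.1 Almost Sure Limit of the Confidence Bounds

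**Theorem 5.1 (Uncertainty Becomes Proportional to the Gap).** *Under A1–A3, almost surely,*

$$\|\mu_t-f\|_\infty\to0\qquad\text{and}\qquad\|z_t\sigma_t-\Delta\|_{L^1(\Lambda)}\to0.$$

*Moreover, for every cube $Q$ with $\inf_Q\Delta>0$,*

$$N_t(Q)\sim(Az_t^2)^{1/\theta}\int_Q\Delta^{-2-d/\nu}.\tag{1}$$

Thus the score $\mu_t+cz_t\sigma_t$ converges in $L^1$ to $(1-c)f+cf^*$. The limit is constant for $c=1$. For $c=2$, it is the objective reflected about its maximum.

The right side of (1) does not depend on the priors. Fehring et al. state a finite-horizon acceleration for informative priors. On a fixed suboptimal cube, such an acceleration cannot persist even as a constant-factor saving of evaluations.

### 5.2 A Sharp Threshold for Detecting Misleading Priors

**Corollary 5.2 (Threshold for the Safeguard).** *Under A1–A3, almost surely, there is a sequence $\varepsilon_t\to0$ such that for all $\kappa\ge0$, all $D$ and all $\pi,\rho\in\mathcal D_D$,*

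$$\Big|S_t^\kappa(\pi,\rho)-\Big(1-\frac{\kappa}{z_t}\Big)\Gamma(\pi,\rho)\Big|\le\varepsilon_t\Big(1+\frac{D\kappa}{z_t}\Big).\tag{2}$$

*Fix $D$, a margin $\eta>0$ and a schedule $\kappa_t\ge0$. The following hold uniformly over $\pi,\rho\in\mathcal D_D$.*

1. ***Correct.** If $\limsup\kappa_t/z_t<1$, then eventually $S_t^{\kappa_t}$ has the sign of $\Gamma$ whenever $|\Gamma|\ge\eta$. If $\kappa_t/z_t\to0$, then $S_t^{\kappa_t}-\Gamma\to0$.*
2. ***Blind.** If $\kappa_t/z_t\to1$, then $S_t^{\kappa_t}\to0$. Eventually, a fixed $\tau<0$ accepts every prior and a fixed $\tau>0$ rejects every prior.*
3. ***Reversed.** If $\liminf\kappa_t/z_t>1$, then eventually $S_t^{\kappa_t}$ has the sign opposite to $\Gamma$ whenever $|\Gamma|\ge\eta$.*

**Standard Schedules.** Fehring et al. combine EI with a confidence-bound safeguard, but do not specify $\kappa$. The schedules of Srinivas et al. (2012) have $\kappa_t^2\sim4\log t$ for finite domains and $\kappa_t^2\sim4(d+1)\log t$ for continuous ones. Under EI, both are reversed, and the first gives $S_t^{\kappa_t}=-\Gamma+o(1)$. The theory of Fehring et al. uses UCB and permits the safeguard to share the optimizer's acquisition function. That choice is blind.

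**Tuning the Threshold.** No choice of $\tau$, even an adaptive one, repairs the reversed case. Take two priors of the same small, fixed width: $\pi^+$ centered at a global maximizer and $\pi^-$ at a global minimizer. For every reference $\rho$ and all large $t$,

$$S_t^{\kappa_t}(\pi^-,\rho)-S_t^{\kappa_t}(\pi^+,\rho)=S_t^{\kappa_t}(\pi^-,\pi^+)>0.$$

Any threshold that admits $\pi^+$ therefore admits $\pi^-$.

**Constant Multipliers.** A constant $\kappa$ is eventually correct, but the wait is exponential in $\kappa^2$. Fix an EI run, $D$, $\eta$ and $\delta\in(0,1)$. By (2), there is a time $t_0$, independent of $\kappa$, with the following property for $t\ge t_0$ and $|\Gamma|\ge\eta$. The sign of $S_t^\kappa$ is wrong while $t\le e^{(1-\delta)\kappa^2}$, and right once $t\ge e^{(1+\delta)\kappa^2}$.

### 5.3 The Cost of Rejection for Any Optimizer

One could keep a large $\kappa$ and collect the data differently. The next result limits this approach. It is deterministic and needs no assumption on the objective or the optimizer.

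**Theorem 5.3 (Cost of Rejection).** *Fix a Matérn surrogate with $s>0$, a cube $Q$ and $\delta\in(0,1)$. There is $R$ with the following property. For any data, reference $\rho$, threshold $\tau$ and $\kappa>0$, put*

$$w=\tau+\int(\mu_t+\kappa\sigma_t)\rho-\frac1{|Q|}\int_Q\mu_t.$$

*If the safeguard rejects the uniform prior on $Q$, then $w>0$. If in addition $\kappa\ge Rw$, then*

$$N_t(Q)\ge(1-\delta)\,|Q|\,(A\kappa^2/w^2)^{1/\theta}.$$

Suppose the mean is accurate on $Q$, the reference scores at most $f^*$, and $\tau<0$. If $f$ varies by less than $|\tau|$ on $Q$, then $w<\inf_Q\Delta$. For large $\kappa$, the lower bound then exceeds the count (1) with $z_t=\kappa$. Rejecting this prior thus requires more evaluations in $Q$ than DynaBO with UCB at the same multiplier spends there when it accepts every prior.

## 6 Conclusion

Under A1–A3 and for priors of bounded density, the limiting behavior of DynaBO's safeguard is governed by the ratio $\kappa_t/z_t$. The safeguard ranks priors of distinct quality correctly when it is less optimistic than the optimizer by a constant factor. When it is more optimistic by a constant factor, it ranks them backwards, even though its posterior mean converges uniformly to the objective. Under EI, choosing $\kappa_t=o(\sqrt{\log t})$ recovers the oracle statistic.

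## 7 Limitations and Future Work

Theorem 5.1 and Corollary 5.2 are asymptotic and come without a rate. We ran no experiments. Our results do not contradict the benefits that Fehring et al. observed at finite budgets, mostly with random forests and with $\beta$ proportional to the budget. Nor do they contradict the convergence of the optimizer.

We analyze exact expectations, whereas the implementation estimates them by sampling. We do not cover point priors, noise-free surrogates, learned kernels or other EI incumbents. In the blind case, it remains open whether a threshold tending to zero can extract information.

## A Theoretical Guarantees

Constants $C$ do not depend on $t$, but in pathwise statements they may depend on the run. Write $\operatorname{avg}_Q$ for the average over $Q$, and put

$$V_Q(n)=A(|Q|/n)^\theta,\qquad\varsigma_t=\sigma_{t-1}(\lambda_t).$$

We use two standard facts. First, the posterior covariance is the reproducing kernel for the squared norm in parentheses below, where $\|F\|_k^2=\int|\hat F|^2/\hat k$. Hence

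$$F(\lambda)^2\le\sigma_t^2(\lambda)\Big(\|F\|_k^2+s^{-2}\sum_{i\le t}F(\lambda_i)^2\Big).\tag{3}$$

Taking $F=k(\cdot-\lambda)$ gives $\sigma_t^2\ge(1+t/s^2)^{-1}$.

Second, let $I$ be a finite set of times and $K_I$ the Gram matrix of the corresponding points. Dropping observations increases variances, so the chain rule for determinants gives

$$\sum_{t\in I}\log(1+\varsigma_t^2/s^2)\le\log\det(\mathrm{Id}+K_I/s^2).\tag{4}$$

### A.1 Lemmas - Posterior Variance on a Cube

**Lemma A.1.** *Fix a cube $Q$. Uniformly over designs with at most $n$ points in $Q$ and any number elsewhere, $\operatorname{avg}_Q\sigma\ge(1-o(1))V_Q(n)^{1/2}$ as $n\to\infty$.*

*Proof.* Let $\mathcal E(\psi)=\int(|\omega|^p/c_0+s^{-2})|\hat\psi|^2$. The function whose Fourier transform is $A^{-1}(|\omega|^p/c_0+s^{-2})^{-1}$ has value $1$ at the origin and energy $1/A$. The energy is equivalent to the squared $H^{p/2}$ norm, in which $C_c^\infty$ is dense and evaluation is continuous. So for each $\delta>0$ there is a real $\psi\in C_c^\infty$ with $\psi(0)=1$ and $\mathcal E(\psi)\le(1+\delta)/A$.

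Put $h=(|Q|/n)^{1/p}$ and $F_\lambda=\psi((\cdot-\lambda)/h)$. Let $Q_h$ be the set of $\lambda$ for which $F_\lambda$ is supported in $Q$, so that $|Q_h|\to|Q|$. A change of variables gives

$$\|F_\lambda\|_k^2=h^{-2\nu}\int|\hat\psi(\omega)|^2\,\frac{(c_1h^2+|\omega|^2)^{p/2}}{c_0}\,d\omega.\tag{5}$$

For $\lambda\in Q_h$, only design points in $Q$ contribute to (3), and

$$\int_{Q_h}\sum_iF_\lambda(\lambda_i)^2\,d\lambda\le nh^d\|\psi\|_2^2=|Q|h^{-2\nu}\|\psi\|_2^2.$$

Hence (3) yields

$$\int_{Q_h}\sigma^{-2}\le|Q|h^{-2\nu}\big(\mathcal E(\psi)+o(1)\big)\le(1+\delta+o(1))\frac{|Q|}{V_Q(n)}.$$

By Jensen's inequality, $\int_{Q_h}\sigma\ge|Q_h|^{3/2}\big(\int_{Q_h}\sigma^{-2}\big)^{-1/2}$. Let $\delta\to0$. ∎

**Lemma A.2.** *Fix a cube $Q$. Uniformly over Gram matrices $K_n$ of $n$ points in $Q$,*

$$\log\det(\mathrm{Id}+K_n/s^2)\le(1+o(1))\frac{nV_Q(n)}{s^2(1-\theta)}.$$

*Proof.* Let $L$ exceed the side of $Q$, and put $\phi_a(x)=e^{2\pi ia\cdot x/L}$ for $a\in\mathbb Z^d$. Poisson summation gives

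$$k(x)=\sum_aL^{-d}\hat k(a/L)\phi_a(x)+r(x),\qquad r(x)=-\sum_{j\ne0}k(x+Lj).$$

The Matérn kernel is smooth away from the origin, with exponentially decaying derivatives. So $r$ is smooth on $(-L,L)^d$.

Take a smooth cutoff $\chi$ that equals $1$ on $Q$ and is supported inside the concentric open cube of side $L$. Expanding $\chi(x)r(x-y)\chi(y)$ in a Fourier series gives

$$r(x-y)=\sum_{a,b}r_{ab}\phi_a(x)\overline{\phi_b(y)}\qquad(x,y\in Q).$$

The coefficients decay faster than any power and satisfy $|r_{ab}|=|r_{ba}|$.

Let $\Phi_a$ be the vector of values of $\phi_a$ at the $n$ points, so $|\Phi_a|^2=n$. The inequality $2|uv|\le|u|^2+|v|^2$ gives $K_n\preceq\sum_aw_a\Phi_a\Phi_a^*$, where

$$w_a=L^{-d}\hat k(a/L)+\sum_b|r_{ab}|\ \sim\ c_0L^{-d}|a/L|^{-p}\qquad(|a|\to\infty).$$

Adding the rank-one terms one at a time, and then comparing the sum with an integral, we obtain

$$\log\det(\mathrm{Id}+K_n/s^2)\le\sum_a\log(1+nw_a/s^2)\sim L^d\,\mathcal I(n/L^d),$$

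where $\mathcal I(u)=\int\log(1+uc_0|\omega|^{-p}/s^2)\,d\omega$. Differentiating and rescaling gives $\mathcal I'(u)=Au^{-\theta}/s^2$. Hence $\mathcal I(u)=Au^{1-\theta}/(s^2(1-\theta))$. Let $L$ decrease to the side of $Q$. ∎

**Lemma A.3.** *Let $u_t\downarrow0$ and $q\in(0,1]$. Suppose that $\sigma_t\le u_t$ on a cube $Q$, and that $\varsigma_t\ge qu_{t-1}$ for all large $t$ with $\lambda_t\in Q$. Then $N_t(Q)\to\infty$ and*

$$1-o(1)\le\frac{u_t^2}{V_Q(N_t(Q))}\le C(q)+o(1),$$

*where $C(q)$ depends only on $q$ and $\theta$, and $C(q)\to1$ as $q\to1$.*

*Proof.* Lemma A.1 gives $N_t(Q)\to\infty$ and the lower bound.

Let $t_j$ be the time of the $j$th visit to $Q$, and put $a_j=u_{t_j-1}^2$. The sequence $a_j$ is nonincreasing and satisfies $a_j\ge(1-o(1))V_Q(j)$. Since $\varsigma_{t_j}\to0$, inequality (4) and Lemma A.2 give

$$\sum_{j\le n}a_j\le(q^{-2}+o(1))\frac{nV_Q(n)}{1-\theta}.$$

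For fixed $\delta\in(0,1)$, the lower bound on $a_j$ gives

$$\sum_{j\le(1-\delta)n}a_j\ge\big((1-\delta)^{1-\theta}-o(1)\big)\frac{nV_Q(n)}{1-\theta}.$$

The difference of these two sums is at least $\delta na_n$. Therefore

$$\limsup_n\frac{a_n}{V_Q(n)}\le C(q):=\inf_{0<\delta<1}\frac{q^{-2}-(1-\delta)^{1-\theta}}{\delta(1-\theta)}.$$

Letting first $q\to1$ and then $\delta\to0$ shows that $C(q)\to1$. Finally, $u_t^2\le a_n$ when $N_t(Q)=n$. ∎

### A.2 Proposition - Limit of Gap-Greedy Designs

Let $\Delta\ge0$ be continuous and not identically zero. Define

$$v_t^\eta=\max_\Lambda\frac{\sigma_t}{\max(\Delta,\eta)},\qquad\eta_0=\tfrac12\max\Delta,\qquad v_t=v_t^{\eta_0}.$$

These sequences are nonincreasing in $t$. Call a run *gap-greedy* if $\max\sigma_t\to0$ and, for each $\eta>0$,

$$\varsigma_t\ge(1-o(1))\,\Delta(\lambda_t)\,v_{t-1}^\eta\quad\text{along the times with }\Delta(\lambda_t)\ge\eta.$$

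**Proposition A.4.** *In a gap-greedy run, $\sigma_t/v_t\to\Delta$ in $L^1(\Lambda)$. For each cube $Q$ with $\inf_Q\Delta>0$,*

$$N_t(Q)\sim(A/v_t^2)^{1/\theta}\int_Q\Delta^{-2/\theta}.$$

*If $t'$ is the last visit to such a cube up to time $t$, then $v_{t'-1}\sim v_t$.*

*Proof.* Fix $\eta\in(0,\max\Delta)$ and a cube $Q$ on which $\Delta\ge\eta$. Partition $Q$ into small cubes. On one of them, say $Q'$, let $\Delta_-$ and $\Delta_+$ be the infimum and supremum of $\Delta$.

Lemma A.3 applies on $Q'$ with $u_t=\Delta_+v_t^\eta$ and any $q<\Delta_-/\Delta_+$. Together with Lemma A.1, it gives

$$\liminf_t\frac{\operatorname{avg}_{Q'}\sigma_t}{v_t^\eta}\ge\frac{\Delta_+}{\sqrt{C(q)}},\qquad1-o(1)\le\frac{N_t(Q')}{|Q'|(A/u_t^2)^{1/\theta}}\le C(q)^{1/\theta}+o(1).$$

Sum over the partition and let its mesh tend to zero, so that $q\to1$ uniformly. Since $\sigma_t/v_t^\eta\le\Delta$ on $Q$, we obtain $\int_Q\sigma_t/v_t^\eta\to\int_Q\Delta$. We also obtain the count formula with $v_t^\eta$ in place of $v_t$.

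Applying the first conclusion for $\eta$ and $\eta_0$ on a common cube shows that $v_t^\eta\sim v_t$. This proves the count formula. It also gives $\sigma_t/v_t\le(1+o(1))\max(\Delta,\eta)$ for every small $\eta$, so $\sigma_t/v_t\le\Delta+o(1)$ uniformly.

Exhausting $\{\Delta>0\}$ by disjoint cubes gives $\liminf\int_\Lambda\sigma_t/v_t\ge\int_\Lambda\Delta$. These two facts imply convergence in $L^1$.

The last claim follows from the count formula and $N_{t'-1}(Q)=N_t(Q)-1$. ∎

### A.3 Theorem - Uncertainty Becomes Proportional to the Gap

**Reductions.** Since $Z$ has countably many values, it suffices to prove the theorem for the run in which $Z$ is replaced by a fixed value. In that run, $\mu_t$ and $\sigma_t$ describe the true Gaussian posterior given the history $\mathcal F_t$.

The inequality $e^{-x}\ge1-x$ gives

$$1\ge W_t\ge1-\frac{\beta\log(1/\pi_{\min})}{M_t}\sum_m\frac1{t-t^{(m)}}.$$

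The sum is at most $1+\log M_t$, and it tends to zero if $M_t$ stays bounded. In either case, $W_t\to1$ uniformly.

Matérn sample paths belong to the Hölder space $C^\gamma(\Lambda)$ for each noninteger $\gamma\in(0,\nu)$ (Da Costa et al., 2023). By Fernique's theorem, $\mathbb E\|f\|_{C^\gamma}^2<\infty$. Since $\|\mu_t\|_{C^\gamma}\le\mathbb E[\|f\|_{C^\gamma}\mid\mathcal F_t]$, martingale convergence gives

$$\sup_t\|\mu_t\|_{C^\gamma}<\infty\quad\text{almost surely}.\tag{6}$$

Suppose that $\max\sigma_t\to0$ almost surely. Then $\mathbb E(f(\lambda)-\mu_t(\lambda))^2\to0$, so the martingale $\mu_t(\lambda)$ converges almost surely to $f(\lambda)$. By the equicontinuity in (6), the convergence is uniform.

By Proposition A.4, it now suffices to prove that the run is gap-greedy and that $z_tv_t\to1$. Fix a cube on which $\Delta\ge\eta_0$, and let $t'$ be its last visit up to time $t$.

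**Proof for UCB.** The selection rule, the convergence $W_t\to1$ and (6) give, uniformly in $\lambda$,

$$\mu_{t-1}(\lambda)+(1-o(1))b_t\sigma_{t-1}(\lambda)\le\mu_{t-1}(\lambda_t)+b_t\varsigma_t+o(1).\tag{7}$$

By (4) and Lemma A.2, $\sum_{j\le t}\varsigma_j^2\le Ct^{1-\theta}$. So for fixed $\delta\in(0,1)$ and large $t$, there is a time $j\in[(1-\delta)t,t]$ with $\varsigma_j^2\le C_\delta t^{-\theta}$. By A3, $b_j\varsigma_j\to0$.

At these times, (7) shows that $b_j\max\sigma_{j-1}$ is bounded. Hence $\max\sigma_t\to0$ and $\mu_t\to f$. Using (7) again gives $b_j\sigma_{j-1}\le\Delta+o(1)$ uniformly.

Now $\sigma_{t-1}\le\sigma_{j-1}$ and $b_t\le b_j/(1-\delta)$. Letting $\delta\to0$, we get

$$b_tv_{t-1}^\eta\le1+o(1)\quad\text{for each }\eta>0.\tag{8}$$

Evaluating (7) at a maximizer of $f$ gives $b_t\varsigma_t\ge\Delta(\lambda_t)-o(1)$. With (8), this shows that the run is gap-greedy and that $b_{t'}v_{t'-1}\to1$. Finally,

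$$b_tv_t\ge b_{t'}v_t\sim b_{t'}v_{t'-1}\to1,$$

and (8) gives the matching upper bound. ∎

**Proof for EI.** Put $e_t=\max_\Lambda\alpha_t$, and let $\varphi$ be the standard normal density. The function $\Psi$ is homogeneous of degree one, decreasing in $g$ and increasing in $\sigma$. For $g\ge0$, it satisfies $\Psi(g,\sigma)\le\sigma\varphi(g/\sigma)$. The Gaussian tail expansion gives

$$2\log(1/\Psi(g,\sigma))\sim g^2/\sigma^2\quad(\sigma\to0),\tag{9}$$

uniformly for $g$ in compact subsets of $(0,\infty)$.

Evaluating $\alpha_t$ at a maximizer of $\mu_{t-1}$ gives the deterministic bound

$$e_t\ge\varphi(0)(1+t/s^2)^{-1/2}.\tag{10}$$

Since $W_t\to1$, we also have, for large $t$,

$$e_t/2\le\alpha_t(\lambda_t)\le\varsigma_t\,\varphi\big(g_t(\lambda_t)/\varsigma_t\big),\qquad\text{and hence}\qquad e_t\le\varsigma_t.\tag{11}$$

If $n$ times have $\varsigma_t\ge\epsilon$, then (4) and Lemma A.2 give $n\log(1+\epsilon^2/s^2)\le Cn^{1-\theta}$. So $n$ is bounded, and $\varsigma_t\to0$. Therefore $e_t\to0$.

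As $g_t$ is uniformly bounded, $\Psi(C,\max\sigma_{t-1})\le e_t$ forces $\max\sigma_t\to0$. Consequently, $\mu_t\to f$ and $g_t\to\Delta$ uniformly.

Fix $\eta>0$. At a point attaining $v_{t-1}^\eta$, we have $e_t\ge\Psi(\max(g_t,\eta),\sigma_{t-1})$. Thus (9) gives

$$2\log(1/e_t)\le(1+o(1))(v_{t-1}^\eta)^{-2}.\tag{12}$$

Along the times with $\Delta(\lambda_t)\ge\eta$, the relation $\alpha_t(\lambda_t)\sim e_t$ and (9) give

$$2\log(1/e_t)\sim\Delta(\lambda_t)^2/\varsigma_t^2\ge(v_{t-1}^\eta)^{-2}.$$

Along these times, all three quantities are therefore asymptotically equal. In particular, the run is gap-greedy. By Proposition A.4 and (10),

$$v_t^{-2}\sim v_{t'-1}^{-2}\sim2\log(1/e_{t'})\le(1+o(1))\log t.$$

For the reverse inequality, let $T$ be the power of two with $2T\le t<4T$. Lemma A.6 below supplies $j\in[T,2T)$ with $e_j\le T^{-1/2+o(1)}$. By monotonicity and (12),

$$v_t^{-2}\ge v_{j-1}^{-2}\ge(1-o(1))\log t.\qquad∎$$

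### A.4 Lemmas - Decay of the Largest Expected Improvement

A *dyadic cube* is a closed cell of the grid of side $h=2^{-i}$ on $\Lambda$, with $i\ge0$.

**Lemma A.5.** *Under A1, for each $\eta>0$ there is almost surely a constant $C$ with the following property. For all dyadic $h$ and all $\epsilon\ge h^\nu$, the set $\{\Delta\le\epsilon\}$ meets at most $Ch^{-\eta}(\epsilon/h^\nu)^{d/\nu}$ dyadic cubes of side $h$.*

*Proof.* First take $\epsilon=h^\nu$. For a dyadic cube $Q$ of side $h$, rescale a fixed smooth bump to obtain $\psi_Q\ge0$ that equals $2h^\nu$ on $Q$ and is supported in the concentric triple cube $3Q$. The scaling in (5) shows that $\|\psi_Q\|_k$ is bounded independently of $Q$ and $h$.

Let $\mathcal A_Q$ be the set of continuous functions on $\Lambda$ whose maximizers all lie in $3Q$. Then $\sum_Q\mathbb P(f\in\mathcal A_Q)\le4^d$. If $Q$ meets $\{\Delta\le h^\nu\}$, then $f+\psi_Q\in\mathcal A_Q$.

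For $a\in(0,1)$, the Cameron–Martin formula and Hölder's inequality give

$$\mathbb P(f+\psi_Q\in\mathcal A_Q)\le C_a\,\mathbb P(f\in\mathcal A_Q)^{1-a}.$$

Sum over the $h^{-d}$ cubes and apply Hölder's inequality again. The expected number of cubes met is at most $C_a'h^{-ad}$. Choose $a<\eta/d$. Markov's inequality and Borel–Cantelli prove the claim for $\epsilon=h^\nu$.

For general $\epsilon$, apply this case at the smallest dyadic side $H$ with $H^\nu\ge\epsilon$, or take $H=1$ if there is none. Then subdivide each cube into $(H/h)^d$ cubes. ∎

**Lemma A.6.** *Under A1 and A2 with EI, almost surely, $\min_{T\le t<2T}e_t\le T^{-1/2+o(1)}$ as $T\to\infty$ through powers of two.*

*Proof.* We show that at most times the selected point is nearly optimal relative to its own uncertainty. We then count such times.

Let $J$ be the dimension of the space of polynomials of degree at most $\nu$. Fix $\delta\in(0,1/2)$. Choose $\eta\in(0,\delta)$ and a noninteger $\gamma$ with

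$$\eta(d+2)/\nu+2\eta<\delta/(128J^2),\qquad(1-\eta)\nu<\gamma<\nu.$$

For $0<G\le t^\eta$, the *$G$-grid at time $t$* consists of the dyadic cubes whose side $h$ satisfies $2^{-\nu}Gt^{-\eta}<h^\nu\le Gt^{-\eta}$. For every fixed $c>0$, uniformly over $G\ge ct^{-1/2}$,

$$h^\gamma\le CGt^{-\eta}\,t^{1-\gamma/\nu}=o(G).\tag{13}$$

*Step 1: Most times are good.* At time $t$, call a power of two $G\in[e_tt^\delta,t^\eta]$ a *level*. By (10), there are $O(\log t)$ levels, and for large $t$ they all exceed $t^{-1/2}$. Put $E_G=\{g_t\le G\}$.

On $E_G$ we have $\Psi(G,\sigma_{t-1})\le e_t\le Gt^{-\delta}$. By homogeneity and (9), for all $t$ beyond a deterministic time,

$$\sigma_{t-1}^2\le G^2/(\delta\log t)\quad\text{on }E_G.\tag{14}$$

Call a level *sparse* if $E_G$ meets at most $t^{\eta(d+2)/\nu}$ cubes of the $G$-grid. For each cube $Q$ that it meets, choose at most $J$ nodes in $E_G\cap Q$ such that

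$$\max_{E_G\cap Q}|P|\le J\max_{\text{nodes}}|P|$$

for every polynomial $P$ of degree at most $\nu$. To obtain them, take a basis of the polynomials restricted to $E_G\cap Q$ and maximize the absolute interpolation determinant. The resulting Lagrange functions are bounded by one on $E_G\cap Q$. We choose the nodes measurably from the past data.

Call $t$ *bad* if $|f-\mu_{t-1}|>G/(8J)$ at some node of some sparse level $G$, and *good* otherwise. By (14) and a union bound, for large $t$,

$$\mathbb P(t\text{ is bad})\le C\log t\cdot t^{\eta(d+2)/\nu}\,t^{-\delta/(128J^2)}\le t^{-\eta}.$$

By Markov's inequality and Borel–Cantelli, almost surely, at least half the times in $[T,2T)$ are good for all large dyadic $T$.

*Step 2: At good times the estimated gap controls the true gap.* Let $t$ be large and good. By (6) and (13), on each cube of the $G$-grid, $f-\mu_{t-1}$ is within $o(G)$ of a polynomial of degree at most $\nu$. The node property then gives

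$$|f-\mu_{t-1}|\le G/4\quad\text{on }E_G,\ \text{for every sparse level }G.\tag{15}$$

Let $\lambda^*$ maximize $f$. We show by downward induction that every level satisfies

$$\lambda^*\in E_G\subset\{\Delta\le2G\}.$$

This holds at the top level, which is at least $t^\eta/2$, because $f$ and $\mu_{t-1}$ are uniformly bounded.

Suppose it holds at $G$. By Lemma A.5, $E_G$ meets at most $Ct^{\eta(d+1)/\nu}$ cubes of the $G$-grid. So $G$ is sparse and (15) applies. The set $E_G$ contains both $\lambda^*$ and the maximizers of $\mu_{t-1}$. Hence $|f^*-\max\mu_{t-1}|\le G/4$, and therefore $|\Delta-g_t|\le G/2$ on $E_G$. It follows that $\lambda^*\in E_{G/2}\subset\{\Delta\le G\}$, which completes the induction.

Rounding up to a power of two gives $\Delta\le4\max(g_t,e_tt^\delta)$ everywhere. If the rounded value exceeds $t^\eta$, this bound is trivial.

By (10) and (11), $e_t\le\varsigma_t$ and $g_t(\lambda_t)\le C\varsigma_t\sqrt{\log t}$. Hence, at all large good times,

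$$\Delta(\lambda_t)\le4\varsigma_tt^\delta.\tag{16}$$

*Step 3: Counting.* For a power of two $\epsilon\le1$, consider the good times in $[T,2T)$ with $\varsigma_t\in(\epsilon/2,\epsilon]$. By (10) and (11), only $\epsilon\ge cT^{-1/2}$ can occur.

By (16), the corresponding points lie in $\{\Delta\le8\epsilon T^\delta\}$. By Lemma A.5, this set meets at most $CT^{3\delta d/\nu}$ cubes of the $\epsilon$-grid at time $T$.

Suppose one of these cubes contains $n$ of the points. On that cube, split the prior process into its Taylor polynomial of degree $\lfloor\gamma\rfloor$ and the remainder. Since $\mathbb E\|f\|_{C^\gamma}^2<\infty$, the Gram matrix satisfies $K_n\preceq2K'+2K''$, where

- $K'$ has rank at most $J$ and trace at most $Cn$;
- $K''$ has trace at most $Cnh^{2\gamma}$, which is $o(n\epsilon^2)$ by (13).

For positive semidefinite $X$ and $Y$, we have $\log\det(\mathrm{Id}+X+Y)\le\log\det(\mathrm{Id}+X)+\operatorname{tr}Y$. Together with (4), this gives

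$$n\log\big(1+\epsilon^2/(4s^2)\big)\le J\log(1+Cn)+o(n\epsilon^2).$$

Since $n\le T$, it follows that $n\le C\epsilon^{-2}\log T$. Summing over the cubes and over $\epsilon$ yields

$$T/2\le CT^{3\delta d/\nu}\log T\cdot\Big(\min_{T\le t<2T}\varsigma_t\Big)^{-2}.$$

Now use $e_t\le\varsigma_t$, and let $\delta\to0$ along a sequence. ∎

### A.5 Corollary - Threshold for the Safeguard

Put $c=\kappa/z_t$ and write

$$\mu_t+\kappa\sigma_t=(1-c)f+cf^*+(\mu_t-f)+c(z_t\sigma_t-\Delta).$$

Integrate against $\pi-\rho$, which has integral zero. This proves (2) with

$$\varepsilon_t=2\max\big(\|\mu_t-f\|_\infty,\ \|z_t\sigma_t-\Delta\|_{L^1}\big),$$

and $\varepsilon_t\to0$ by Theorem 5.1.

The ratio $|1-c|/(1+Dc)$ is bounded away from zero when $c\ge0$ is bounded away from one. This gives the sign statements in cases 1 and 3. The convergence statements follow from (2) and $|\Gamma|\le\max\Delta$. ∎

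### A.6 Theorem - Cost of Rejection

Rejection means that $\kappa\operatorname{avg}_Q\sigma_t<w$, so $w>0$. By Lemma A.1, there is $n_0$, depending only on $Q$, $\delta$ and the surrogate, such that

$$\operatorname{avg}_Q\sigma_t\ge(1-\delta)^{\theta/2}V_Q(n)^{1/2}\qquad\text{for }n=\max(N_t(Q),n_0).$$

Hence $n\ge(1-\delta)|Q|(A\kappa^2/w^2)^{1/\theta}$. Choose $R$ so that the right side exceeds $n_0$ whenever $\kappa\ge Rw$. Then $n=N_t(Q)$, which proves the theorem. ∎
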